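\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\dom}{\mathcal{D}}
\newcommand{\Vh}{\mathcal{V}_h}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cls}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ns}[1]{\|#1\|_{H^s}}
\newcommand{\sn}[1]{|#1|_{H^s}}
\newcommand{\nq}[1]{\bigl\|#1\bigr\|_{L^q(\Omega)}}
\newcommand{\efe}{\mathfrak{e}^{\mathrm{fe}}}
\newcommand{\eall}{\mathfrak{e}^{\mathrm{all}}}
\newcommand{\Rr}{R^{(L;h;M)}}
\newcommand{\oP}{o_{\mathbb{P}}}

\title{On the Exact Minimax Error of the Karhunen-Lo\`eve Approximation of Random Fields from Discrete Samples}
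\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Karhunen-Lo\`eve expansion of a random field is often needed when only $M$ realizations, projected onto a finite element space of mesh size $h$, are available. Griebel, Li and Rieger bounded the expected $L^2$ error of a rank-$L$ reconstruction of the covariance from such data under spectral gap and decay conditions. We drop these conditions and determine the smallest possible error, including its constant, for Gaussian fields with paths in $H^s$, $s>0$. For finite element reconstructions we find the minimax mean square error exactly, for every $h$ and $M$, once $L$ exceeds an asymptotically sharp threshold. For arbitrary rank-$L$ reconstructions we find it up to a factor $1+\mathcal{O}(L^{-2s/d}+h^{2s})$. We also obtain the exact asymptotics of the expected error and of all higher moments, both globally and near a given covariance. This yields conditions on $L$, $h$ and $M$ that are necessary and sufficient for a prescribed accuracy $\varepsilon\to0$.
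\end{abstract}

\begin{center}
MSC codes: 41A25, 41A44, 62C20, 62R10, 65D40
\end{center}

\section{Introduction}\label{sec:intro}

Simulations with an uncertain coefficient usually represent it by finitely many terms of its Karhunen-Lo\`eve (KL) expansion. If the covariance has to be learned from measurements, three resources limit the accuracy: the number of terms, the resolution of the measurements, and the number of observed realizations. To decide how much of each is needed, one has to know the best error that they permit together.

Let $\dom\subset\mathbb{R}^d$ be a bounded, connected, polyhedral Lipschitz domain. We consider a random field $\kappa$ on $\dom$ with covariance kernel
\[
R(x,x')=\E[\kappa(x)\kappa(x')]=\sum_{\ell\ge1}\lambda_\ell\phi_\ell(x)\phi_\ell(x'),\qquad \lambda_1\ge\lambda_2\ge\dots\ge0,
\]
where the $\phi_\ell$ are orthonormal in $L^2(\dom)$. We make one assumption on the field.

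\begin{assumption}\label{ass}
For some $s>0$, $\kappa$ is a centered Gaussian random element of $H^s(\dom)$. We call $\En(R):=\E\ns{\kappa}^2<\infty$ its energy.
\end{assumption}

Let $\Vh$ be the space of continuous piecewise polynomials of degree $\lceil s\rceil$ on a shape-regular, quasi-uniform triangulation of mesh size $h$. Its dimension is $Q_h\asymp h^{-d}$. The $L^2$ projection $\Pi_h$ onto $\Vh$ satisfies
\begin{equation}\label{eq:fe}
\|v-\Pi_hv\|_{L^2(\dom)}\lesssim h^t\|v\|_{H^t(\dom)},\qquad 0\le t\le\lceil s\rceil+1,
\end{equation}
see \cite[Chapters 4 and 14]{BS}. The data are $\Pi_h\kappa_1,\dots,\Pi_h\kappa_M$ for independent copies $\kappa_m$ of $\kappa$. A \emph{reconstruction} $\widetilde R$ is a measurable function of the data whose values are kernels in $L^2(\dom\times\dom)$ of rank at most $L$. It is a \emph{finite element reconstruction} if these values lie in $\Vh\otimes\Vh$.

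This is the setting of Griebel, Li and Rieger \cite{GLR}, who truncate the eigenexpansion of a tapered sample covariance. For an orthonormal basis of $\Vh$, their main result \cite[Theorem 4.2]{GLR} reads
\begin{equation}\label{eq:glr}
\E\|R-\widetilde R\|_{L^2(\dom\times\dom)}\lesssim L^{-\frac{2s}{d}-\frac12}+\bigl(L^{\frac12}+G(L)\bigr)\tilde\rho_h^{\frac12}(M)+L^{\frac12}h^{-d}e^{-M\rho_1H(L)}.
\end{equation}
Here $G(L)$ and $H(L)$ depend on the gaps between the eigenvalues of $R$, $\rho_1$ is a constant, and $\tilde\rho_h(M)\gtrsim M^{-1}$. The result requires $s>d/2$, lower bounds on the gaps, off-diagonal decay of the covariance matrix, and $h^s\lesssim\lambda_L\lesssim L^{-2s/d-1}$.

Parts of the problem are well understood in statistics. The limit law of the sample covariance goes back to \cite{DPR}, and its rate optimality in the Frobenius norm is discussed in \cite{BX}. Bounds for spectral truncation that need no gap are given in \cite{DWS,RW}. Minimax rates are known for banded and sparse covariance operators \cite{ACSW}, for data on a common grid \cite{BH,BPRR}, and for data at random points \cite{GS,YY}. These minimax results hold up to unspecified constants or logarithms. Standard arguments of this kind already lead to the order $L^{-2s/d-1/2}+h^s+M^{-1/2}$, and we do not claim this order as our contribution.

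Our aim, in the spirit of Pinsker's theorem \cite{Pin}, is the minimax error itself. For $1\le q<\infty$ put
\[
\err_q(\widetilde R,R):=\bigl(\E\|R-\widetilde R\|^q_{L^2(\dom\times\dom)}\bigr)^{1/q},\qquad
\eall_q:=\inf_{\widetilde R}\ \sup_{0<\En(R)<\infty}\frac{\err_q(\widetilde R,R)}{\En(R)}.
\]
Define $\efe_q$ in the same way with finite element reconstructions only. These numbers depend on $(L,h,M)$, and they are the best constants in an error bound under Assumption \ref{ass}. Our main result, Theorem \ref{thm:fe}, shows that
\begin{equation}\label{eq:main}
\max\{T_L,\Xi_{h,M}\}\le\efe_2\le\max\{T_L^+,\Xi_{h,M}\}
\end{equation}
for all $L$, $h$ and $M$, where
\begin{equation}\label{eq:Xi}
\Xi_{h,M}^2:=\sup_{\ns{f}=1}\Bigl(\|f\|_{L^2(\dom)}^4-\frac{M}{M+2}\|\Pi_hf\|_{L^2(\dom)}^4\Bigr)\asymp h^{2s}+\frac1M .
\end{equation}
The numbers $T_L\asymp L^{-2s/d-1/2}$ and $T_L^+$ are explicit, and $T_L^+/T_L\to1$. Hence $\efe_2=\Xi_{h,M}$ whenever $T_L^+\le\Xi_{h,M}$. The upper bound is achieved by truncating the sample covariance with divisor $M+2$. Under the hypotheses of \eqref{eq:glr}, it removes the last term of \eqref{eq:glr} and reduces the second by a factor of order at least $L^{1/2}+G(L)$.

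Theorem \ref{thm:all} gives the corresponding result for $\eall_2$. Theorem \ref{thm:q} gives the exact asymptotics for every $q$, including the expected error in \eqref{eq:glr}, and shows that our reconstructions are also locally optimal. To our knowledge, the sharp constant has not been determined before in any of these cases.

We proceed as follows. Section \ref{sec:kl} computes the worst-case truncation error. Section \ref{sec:cov} treats the spatial and the statistical approximation and defines the reconstructions. The three theorems are proved in Section \ref{sec:err}. Section \ref{sec:disc} and the appendix draw the consequences for the choice of parameters, and Section \ref{sec:concl} concludes.

\subsection{Notation and basic facts}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of both $L^2(\dom)$ and $L^2(\dom\times\dom)$. On matrices, $\|\cdot\|$ is the Frobenius norm. Kernels are identified with Hilbert-Schmidt operators, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$ are the operator and trace norms. For $A\ge0$, the eigenvalues $\lambda_j(A)$ are listed in non-increasing order, and $[A]_L$ is the sum of the first $L$ terms of the eigenexpansion. Ties are broken by any measurable scale-invariant rule. Constants in $\lesssim$, $\asymp$ and $\mathcal O$ do not depend on $L$, $h$, $M$. The symbol $\sim$ means that the ratio tends to one.

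A sharp constant depends on the norm. We allow any equivalent Hilbert norm on $H^s=H^s(\dom)$ of the form
\[
\ns{v}^2=\|v\|^2+\sn{v}^2,
\]
where the seminorm vanishes exactly on the constants. The usual Sobolev-Slobodeckij norm is an example. Since $H^s\subset L^2(\dom)$ is compact, there is an orthonormal basis $(\chi_j)$ of $L^2(\dom)$ with
\[
\ns{v}^2=\sum_{j\ge1}a_j(v,\chi_j)^2,\qquad 1=a_1<a_2\le a_3\le\dots,
\]
and $\chi_1$ is constant. The classical estimate for the approximation numbers of this embedding gives $a_j\asymp j^{2s/d}$, see \cite{ET}. We put $S_N:=a_1+\dots+a_N$.

For a centered Gaussian element $u$ with covariance $C$ and a continuous Hilbert seminorm $p$, the formula for Gaussian fourth moments gives
\begin{equation}\label{eq:gauss}
\E\|u\otimes u-C\|^2=(\tr C)^2+\|C\|^2,\qquad \E p(u)^4\le3\bigl(\E p(u)^2\bigr)^2 .
\end{equation}
Moreover, all moments of $p(u)$ are comparable. We use the Eckart-Young theorem in the following form. If $F$ is an orthogonal projection of rank $N$ and $A$ has rank at most $L$, then
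\begin{equation}\label{eq:ey}
\|cF-A\|^2\ge c^2(N-L).
\end{equation}
Finally, we set $\nu_M:=\sqrt{2/(M+2)}$ and, for $r,\nu\ge0$,
\begin{equation}\label{eq:Psi}
\Psi(r,\nu):=\max_{0\le t\le1}\bigl(\nu^2t^2+2r^2t(1-t)\bigr)^{1/2}=
\begin{cases}\nu,&r\le\nu,\\ r^2/\sqrt{2r^2-\nu^2},&r>\nu.\end{cases}
\end{equation}
The values $t=1$ and $t=1/2$ show that
\begin{equation}\label{eq:Psilow}
\nu\le\Psi(r,\nu),\qquad 2r^2+\nu^2\le4\Psi(r,\nu)^2 .
\end{equation}

\section{Karhunen-Lo\`eve expansion: The continuous problem}\label{sec:kl}

With $f_\ell:=\sqrt{\lambda_\ell}\phi_\ell$ and independent standard normal variables $\xi_\ell$, the KL expansion is $\kappa=\sum_\ell\xi_\ell f_\ell$. It converges in $L^2(\Omega;H^s)$ because
\[
\En(R)=\sum_ja_j(R\chi_j,\chi_j)=\sum_\ell\ns{f_\ell}^2 .
\]
The first sum defines $\En(A)$ for every operator $A\ge0$. Each such operator of finite energy is the covariance of a field satisfying Assumption \ref{ass}.

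\subsection{Worst-case error of the $L$-term truncation}

The order of the truncation error for Sobolev regularity is studied in \cite{ST,GL}. To get its exact value, we combine Ky Fan's principle with the extremal sequences for best $n$-term approximation found by Stepanets \cite{Ste}, see also \cite{Gao}. For $L\ge0$ and $L\ge1$, respectively, let
\[
T_L:=\max_{N>L}\frac{\sqrt{N-L}}{S_N},\qquad T_L':=\max_{N>L}\frac{\sqrt{N-L}}{S_N-N}.
\]
We also set
\[
T_L^+:=\min\Bigl\{\frac{T_{L-k}}{1-2a_{k+1}^{-1/2}}\ :\ 0\le k\le L,\ a_{k+1}>4\Bigr\},\qquad \min\emptyset:=\infty.
\]

\begin{lemma}[Truncation error]\label{lem:trunc}
Let $A\ge0$ have finite energy and eigenvalues $\mu_j$. Then
\begin{equation}\label{eq:trunc}
\sum_ja_j\mu_j\le\En(A),\qquad \|A-[A]_L\|\le T_L\sum_ja_j\mu_j,
\end{equation}
and
\begin{equation}\label{eq:trunc2}
\|A-[A]_L\|\le T_L'\bigl(\En(A)-\tr A\bigr).
\end{equation}
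If $N$ attains the maximum in $T_L$, then $A_L:=S_N^{-1}\sum_{j\le N}\chi_j\otimes\chi_j$ has energy one and distance at least $T_L$ from every kernel of rank at most $L$.
\end{lemma}

\begin{proof}
Ky Fan's principle gives $\sum_{j>N}\mu_j\le\sum_{j>N}(A\chi_j,\chi_j)$ for all $N\ge0$. Multiply by $a_{N+1}-a_N\ge0$, with $a_0:=0$, and sum over $N$. This is the first inequality.

The sequence $(\mu_j)$ is the sum over $N$ of the indicator sequences of $\{1,\dots,N\}$ with weights $\mu_N-\mu_{N+1}\ge0$. The triangle inequality in $\ell^2$ therefore yields
\[
\Bigl(\sum_{j>L}\mu_j^2\Bigr)^{1/2}\le\sum_{N>L}(\mu_N-\mu_{N+1})\sqrt{N-L}\le T_L\sum_{N\ge1}(\mu_N-\mu_{N+1})S_N=T_L\sum_ja_j\mu_j .
\]
Using $\sqrt{N-L}\le T_L'(S_N-N)$ instead gives the bound $T_L'\sum_j(a_j-1)\mu_j$, and hence \eqref{eq:trunc2}. The last claim follows from \eqref{eq:ey}.
\end{proof}

Since $S_N\asymp N^{2s/d+1}$, we have
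\begin{equation}\label{eq:Torder}
T_L\asymp L^{-\frac{2s}d-\frac12},\qquad S_{L+1}^{-1}\asymp L^{-\frac12}T_L,\qquad T_L'=\bigl(1+\mathcal O(L^{-\frac{2s}d})\bigr)T_L .
\end{equation}
For $k\le L/2$ and $N>L$ we also have $S_N/S_{N-k}\le1+ka_N/S_{N-k}=1+\mathcal O(k/L)$. As $T_{L-k}=\max_{N>L}\sqrt{N-L}/S_{N-k}$, it follows that
\begin{equation}\label{eq:Tshift}
T_{L-k}=\bigl(1+\mathcal O(k/L)\bigr)T_L,\qquad T_L^+=\bigl(1+\mathcal O(L^{-\frac s{s+d}})\bigr)T_L\quad(L\to\infty).
\end{equation}
For the second relation, take $k=\lfloor L^{d/(s+d)}/2\rfloor$.

\section{Approximation of the covariance operator}\label{sec:cov}

\subsection{Spatial approximation}

The data do not see the space $K_h:=\{g\in H^s:\Pi_hg=0\}$. Let $P_h$ be the $H^s$-orthogonal projection onto the $H^s$-orthogonal complement of $K_h$. Then $P_hv$ is the function of least $H^s$ norm whose finite element projection is $\Pi_hv$. In particular, $P_hv$ is determined by $\Pi_hv$. This is the optimal recovery map of Golomb and Weinberger \cite{GW}. We put
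\[
\beta_h:=\|I-\Pi_h\|_{H^s\to L^2},\qquad b_h:=\|I-P_h\|_{H^s\to L^2}=\sup_{0\ne g\in K_h}\frac{\|g\|}{\ns g}.
\]
From now on, $(B,r_h)$ stands for either $(\Pi_h,\beta_h)$ or $(P_h,b_h)$.

\begin{lemma}[Spatial error]\label{lem:space}
\begin{enumerate}
\item[(a)] $a_{Q_h+1}^{-1/2}\le b_h\le\beta_h\le1$, and $b_h\asymp\beta_h\asymp h^s$.
\item[(b)] $|(w,v-Bv)|\le\beta_hr_h\ns w\ns v$ for $v,w\in H^s$.
\item[(c)] $\|v-Bv\|=o(r_h)$ as $h\to0$, for each fixed $v\in H^s$.
\item[(d)] There are $v_h$ with $\ns{v_h}=1$, $\|v_h-Bv_h\|=r_h$ and $(v_h,\chi_1)=0$, which tend to zero weakly in $H^s$ as $h\to0$. If $B=P_h$, then $v_h\in K_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The space $K_h$ meets the span of $\chi_1,\dots,\chi_{Q_h+1}$ nontrivially, and $(I-\Pi_h)g=g$ on $K_h$. This gives the inequalities. The orders follow from \eqref{eq:fe} and $a_{Q_h+1}\asymp h^{-2s}$.

(b) In both cases $v-Bv$ is $L^2$-orthogonal to $\Vh$. We may thus replace $w$ by $w-\Pi_hw$.

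(c) For $B=\Pi_h$, the claim holds on $H^{\lceil s\rceil+1}$ by \eqref{eq:fe} and (a), and it extends to $H^s$ by density. For $B=P_h$, the functions $g_h:=v-P_hv\in K_h$ are bounded in $H^s$ and tend to zero in $L^2$. They therefore tend to zero weakly in $H^s$. So $\ns{g_h}^2=(g_h,v)_{H^s}\to0$, and $\|g_h\|\le b_h\ns{g_h}=o(b_h)$.

(d) Let $v_h$ be a normalized leading singular vector of the compact operator $I-B:H^s\to L^2$. Then
\[
r_h^2\,(v_h,w)_{H^s}=(v_h-Bv_h,w-Bw)\qquad\text{for all }w\in H^s .
\]
Together with (c), this gives the weak convergence. It also shows that $v_h$ is $H^s$-orthogonal to every $w$ with $Bw=w$. For $B=P_h$ this means $v_h\in K_h$. Finally, $B\chi_1=\chi_1$ in both cases, because $\chi_1\in\Vh$ and $(\chi_1,\cdot)_{H^s}=(\chi_1,\cdot)$.
\end{proof}

\subsection{Reconstruction from samples}

With $u_m:=B\kappa_m$ we define
\begin{equation}\label{eq:est}
\widehat C:=\frac1{M+2}\sum_{m=1}^Mu_m\otimes u_m,\qquad \Rr_B:=[\widehat C]_L .
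\end{equation}
For $B=\Pi_h$ this is the finite element reconstruction obtained from the generalized eigenvalue problem in \cite[Section 3.2]{GLR}, with the coefficient matrix of $\widehat C$ in place of the tapered one. Let $C$ be the covariance of $u:=B\kappa$. We split the error into a truncation, a spatial and a sampling part,
\begin{equation}\label{eq:split}
R-\Rr_B=\underbrace{\widehat C-[\widehat C]_L}_{E_1}+\underbrace{R-C}_{E_2}+\underbrace{C-\widehat C}_{E_3}.
\end{equation}
We have $\E E_3=\nu_M^2C$. By \eqref{eq:gauss} and $\|C\|\le\tr C$,
\begin{equation}\label{eq:E3}
\E\|E_3\|^2=\frac{4\|C\|^2+M\bigl((\tr C)^2+\|C\|^2\bigr)}{(M+2)^2}\le\nu_M^2(\tr C)^2 .
\end{equation}
For independent copies $z_m$ of a centered Gaussian element $z$, \eqref{eq:gauss} also gives
\begin{equation}\label{eq:emp}
\E\Bigl(\frac1{M+2}\sum_mp(z_m)^2\Bigr)^2\le\frac{3M+M(M-1)}{(M+2)^2}\bigl(\E p(z)^2\bigr)^2\le\bigl(\E p(z)^2\bigr)^2 .
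\end{equation}

The next lemma replaces the eigenvector perturbation theory of \cite{GLR}. It shows that the energy carried by a few modes does not enter $E_1$.

\begin{lemma}[Empirical truncation error]\label{lem:tail}
Let $\kappa_m=\kappa_m'+\kappa_m''$, where all $\kappa_m'$ lie in a subspace $V\subset H^s$ of dimension at most $k\le L$. Then
\[
\|E_1\|\le\frac{T_{L-k}}{M+2}\sum_m\ns{\kappa_m''}^2,\qquad
\|E_1\|_{\rm op}\le\frac{S_{L+1}^{-1}}{M+2}\sum_m\ns{\kappa_m}^2 .
\]
\end{lemma}

\begin{proof}
Define $\widehat C''$ as in \eqref{eq:est} with $\kappa_m''$ in place of $\kappa_m$. The quadratic forms of $\widehat C$ and $\widehat C''$ agree on $(BV)^\perp$. The min-max principle thus gives $\lambda_{j+k}(\widehat C)\le\lambda_j(\widehat C'')$. Moreover,
\begin{equation}\label{eq:weighted}
\sum_ja_j\lambda_j(\widehat C'')\le\frac1{M+2}\sum_m\ns{\kappa_m''}^2 .
\end{equation}
For $B=P_h$ this follows from \eqref{eq:trunc} and $\ns{P_hv}\le\ns v$. For $B=\Pi_h$, apply \eqref{eq:trunc} to $A=(M+2)^{-1}\sum_m\kappa_m''\otimes\kappa_m''$ and use $\lambda_j(\Pi_hA\Pi_h)\le\lambda_j(A)$.

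The second inequality in \eqref{eq:trunc} involves only the eigenvalue sequence. Applying it to $(\lambda_j(\widehat C''))$ with $L-k$ in place of $L$ proves the first claim. The second claim follows from \eqref{eq:weighted} with $\kappa_m''=\kappa_m$, since $\|E_1\|_{\rm op}=\lambda_{L+1}(\widehat C)$.
\end{proof}

\subsection{Lower bounds for estimation from Gaussian samples}

We need two classical facts. The first goes back to Hodges and Lehmann \cite{HL}, and we include a short proof.

\begin{lemma}\label{lem:HL}
Every estimator $\hat\vartheta$ based on $M$ independent $\mathcal N(0,\vartheta)$ variables satisfies $\sup_{\vartheta>0}\vartheta^{-2}\E(\hat\vartheta-\vartheta)^2\ge\nu_M^2$.
\end{lemma}

\begin{proof}
Give $Z:=1/\vartheta$ a Gamma prior of shape $\alpha$. The posterior is a Gamma law of shape $\alpha+M/2$. Under this law, $\min_c\E(cZ-1)^2=1-(\E Z)^2/\E Z^2=(\alpha+M/2+1)^{-1}$. Let $\alpha\to0$.
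\end{proof}

For a summable sequence $\lambda\ge0$ and independent standard normal variables $\xi_{ij}$, put
\[
X_\lambda:=\Bigl(\sum_{i\le j}\lambda_i\lambda_j\xi_{ij}^2\Bigr)^{1/2}.
\]
The second fact is the local asymptotic minimax theorem of H\'ajek and Le Cam \cite[Theorem 8.11]{vdV} for the model $\mathcal N(0,\Sigma)$.

\begin{lemma}\label{lem:LAM}
Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ be positive definite, $c_0,c_1\ge0$, $q\ge1$ and $M_1<M_2<\dots$. Let $\widehat\Sigma_n$ be a possibly randomized estimator based on $M_n$ independent $\mathcal N(0,\Sigma)$ vectors. Then, with $\Sigma=\Lambda+M_n^{-1/2}\Theta$,
\[
\sup_{\mathcal I}\liminf_{n\to\infty}\max_{\Theta\in\mathcal I}\nq{\bigl(c_0^2+c_1^2\tfrac{M_n}2\|\widehat\Sigma_n-\Sigma\|^2\bigr)^{1/2}}\ge\nq{(c_0^2+c_1^2X_\lambda^2)^{1/2}},
\]
where $\mathcal I$ runs over the finite sets of symmetric matrices.
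\end{lemma}

To match this with the cited statement, note that the loss is convex and symmetric. Jensen's inequality therefore removes the randomization, and symmetrizing $\widehat\Sigma_n$ does not increase the loss. The inverse Fisher information at $\Lambda$ is the covariance of a symmetric Gaussian matrix with independent upper triangular entries, of variance $2\lambda_i^2$ on the diagonal and $\lambda_i\lambda_j$ above it. The Frobenius norm of this matrix has the law of $\sqrt2X_\lambda$.

\section{Sharp error analysis for covariance operator reconstruction}\label{sec:err}

A large truncation error needs energy spread over many modes. Large spatial and sampling errors need energy concentrated in a few modes. The proofs below quantify this competition, which turns the usual sum of errors into a maximum.

\subsection{Finite element reconstructions}

\begin{theorem}\label{thm:fe}
Let $L,M\ge1$ and $h>0$. Under Assumption \ref{ass},
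\begin{equation}\label{eq:feup}
\err_2(\Rr_{\Pi_h},R)\le\min\bigl\{T_L+\Xi_{h,M},\ \max\{T_L^+,\Xi_{h,M}\}\bigr\}\,\En(R).
\end{equation}
Conversely, $\efe_2\ge\max\{T_L,\Xi_{h,M}\}$. In particular, \eqref{eq:main} holds, and $\efe_2=\Xi_{h,M}$ if $T_L^+\le\Xi_{h,M}$. Moreover,
\begin{equation}\label{eq:Xibounds}
\Psi(\beta_h,\nu_M)^2\le\Xi_{h,M}^2\le2\beta_h^2+\nu_M^2 .
\end{equation}
\end{theorem}

\begin{proof}
We drop the indices $h$ and $M$. On trace class operators, consider the continuous seminorm
\[
\mathfrak n(A):=\bigl(\|A-\Pi A\Pi\|^2+\nu^2(\tr\Pi A\Pi)^2\bigr)^{1/2}.
\]
It satisfies
\begin{equation}\label{eq:rankone}
\mathfrak n(f\otimes f)^2=\|f\|^4-(1-\nu^2)\|\Pi f\|^4=\bigl(\|f\|^2+\|\Pi f\|^2\bigr)\|f-\Pi f\|^2+\nu^2\|\Pi f\|^4 .
\end{equation}
Hence $\Xi$ is the supremum of $\mathfrak n(f\otimes f)$ over $\ns f=1$. For such $f$,
\begin{equation}\label{eq:rankone2}
\mathfrak n(f\otimes f)^2\le(2\beta^2+\nu^2)\|f\|^2,
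\end{equation}
which gives the upper bound in \eqref{eq:Xibounds}. For the lower bound take $f=\sqrt t\,\chi_1+\sqrt{1-t}\,v_h$ with $v_h$ from Lemma \ref{lem:space}(d). Then $\ns f=1$, $\|\Pi f\|^2\ge t$ and $\|f-\Pi f\|^2=(1-t)\beta^2$. Inserting this into \eqref{eq:rankone} and maximizing over $t$ proves \eqref{eq:Xibounds}.

\emph{Upper bound.} The kernel $E_2=R-\Pi R\Pi$ is orthogonal to $\Vh\otimes\Vh$, which contains $E_3$. By \eqref{eq:E3} and Jensen's inequality,
\begin{equation}\label{eq:E23}
\bigl(\E\|E_2+E_3\|^2\bigr)^{1/2}\le\mathfrak n(R)\le\E\,\mathfrak n(\kappa\otimes\kappa)\le\Xi\,\En(R).
\end{equation}
Lemma \ref{lem:tail} with $k=0$ and \eqref{eq:emp} now give the bound $(T_L+\Xi)\En(R)$.

Next fix $k\le L$ with $\eta:=2a_{k+1}^{-1/2}<1$. Let $(\zeta_i)$ be an orthonormal basis of the span of $(\kappa,\chi_1),\dots,(\kappa,\chi_k)$ in $L^2(\Omega)$, and put
\[
\kappa':=\sum_i\zeta_i\,\E[\zeta_i\kappa],\qquad\kappa'':=\kappa-\kappa'.
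\]
These Gaussian fields are uncorrelated. Their covariances thus satisfy $R=R'+R''$ and $\En(R)=\En(R')+\En(R'')$. The field $\kappa'$ lies in a fixed space of dimension at most $k$. The field $\kappa''$ is almost surely orthogonal to $\chi_1,\dots,\chi_k$, so $\|\kappa''\|^2\le a_{k+1}^{-1}\ns{\kappa''}^2$.

By \eqref{eq:Psilow} and \eqref{eq:Xibounds} we have $2\beta^2+\nu^2\le4\Xi^2$. Hence \eqref{eq:rankone2} gives $\mathfrak n(\kappa''\otimes\kappa'')\le\eta\,\Xi\ns{\kappa''}^2$, and so
\[
\mathfrak n(R)\le\mathfrak n(R')+\mathfrak n(R'')\le\Xi\,\En(R')+\eta\,\Xi\,\En(R'').
\]
Lemma \ref{lem:tail} and \eqref{eq:emp} give $(\E\|E_1\|^2)^{1/2}\le T_{L-k}\En(R'')$. With the first inequality in \eqref{eq:E23} we obtain
\[
\err_2(\Rr_\Pi,R)\le\Xi\,\En(R')+(T_{L-k}+\eta\,\Xi)\,\En(R'')\le\max\Bigl\{\Xi,\frac{T_{L-k}}{1-\eta}\Bigr\}\En(R).
\]
Minimizing over $k$ proves \eqref{eq:feup}.

\emph{Lower bound.} The covariance $A_L$ of Lemma \ref{lem:trunc} shows that $\efe_2\ge T_L$. Now let $\widetilde R$ be a finite element reconstruction and $\ns f=1$. Consider $\kappa=\zeta f$ with $\zeta$ of law $\mathcal N(0,\vartheta)$. Then $R=\vartheta f\otimes f$ and $\En(R)=\vartheta$. Write the orthogonal projection of $\widetilde R$ onto the span of $\Pi f\otimes\Pi f$ as $\hat\vartheta\,\Pi f\otimes\Pi f$, with $\hat\vartheta:=0$ if $\Pi f=0$. The coefficient $\hat\vartheta$ is a function of the $M$ copies of $\zeta$, and
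\[
\|R-\widetilde R\|^2\ge\vartheta^2\bigl(\|f\|^4-\|\Pi f\|^4\bigr)+(\hat\vartheta-\vartheta)^2\|\Pi f\|^4 .
\]
Lemma \ref{lem:HL} and \eqref{eq:rankone} give $\efe_2\ge\mathfrak n(f\otimes f)$. Taking the supremum over $f$ finishes the proof.
\end{proof}

The reconstruction $\Rr_{\Pi_h}$ uses neither $s$, nor the norm of $H^s$, nor the energy. The proof uses only that $\Vh$ has finite dimension and contains the constants. For given data, Theorem \ref{thm:fe} therefore holds for all $s>0$ and all admissible norms simultaneously.

\subsection{Arbitrary reconstructions}

If the output may leave $\Vh\otimes\Vh$, the constant $b_h$ takes the place of $\beta_h$. Put $\omega_h:=\frac{a_2}{a_2-1}\beta_h^2\asymp h^{2s}$.

\begin{theorem}\label{thm:all}
Let $L,M\ge1$, $h>0$ and $\Psi:=\Psi(b_h,\nu_M)$. Then
\begin{equation}\label{eq:all}
\max\{T_L,\Psi\}\le\eall_2\le\sup_{R}\frac{\err_2(\Rr_{P_h},R)}{\En(R)}\le\max\{T_L',\Psi\}+6\omega_h\Psi .
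\end{equation}
Thus $\eall_2=\bigl(1+\mathcal O(L^{-2s/d}+h^{2s})\bigr)\max\{T_L,\Psi\}$, uniformly in $M$. If
\begin{equation}\label{eq:plateau}
\max\{T_L',b_h\}\le(1-12\omega_h)\,\nu_M,
\end{equation}
then $\eall_2=\sqrt{2/(M+2)}$, and $\Rr_{P_h}$ attains this value.
\end{theorem}

\begin{proof}
We again drop the indices $h$ and $M$.

\emph{Upper bound.} By scaling we may assume $\En(R)=1$. Write $\kappa=u+g$ with $u=P\kappa$ and $g\in K_h$. Since $P$ is orthogonal in $H^s$, the numbers
\[
t_1:=\E\|u\|^2,\qquad t_2:=\E\sn u^2,\qquad t_3:=\E\ns g^2
\]
add up to one. We have $\En(\widehat C)-\tr\widehat C=(M+2)^{-1}\sum_m\sn{u_m}^2$. So \eqref{eq:trunc2} and \eqref{eq:emp} give
\begin{equation}\label{eq:E1all}
\bigl(\E\|E_1\|^2\bigr)^{1/2}\le T_L't_2 .
\end{equation}

Let $(u',g')$ be an independent copy of $(u,g)$. The function $w:=u-(u,\chi_1)\chi_1$ satisfies $\ns w^2\le\frac{a_2}{a_2-1}\sn u^2$. Hence $|(u,g')|=|(w-\Pi w,g')|\le\sqrt\omega\,\sn u\|g'\|$. It follows that
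\[
\E(u,u')^2\le t_1^2,\qquad\E(u,g')^2\le\omega b^2t_2t_3,\qquad\E(g,g')^2\le b^4t_3^2 .
\]
Now expand $E_2=\E[u\otimes g+g\otimes u+g\otimes g]$. The Cauchy-Schwarz inequality, $b^2\le\omega$ and $2\sqrt{t_2t_3}\le t_2+t_3$ yield
\begin{align*}
\|E_2\|^2&=\E\bigl[2(u,u')(g,g')+2(u,g')(g,u')+4(u,g')(g,g')+(g,g')^2\bigr]\\
&\le2b^2t_1t_3+\omega b^2(4t_2t_3+3t_3^2),\\
(E_2,C)&=\E\bigl[2(u,u')(g,u')+(g,u')^2\bigr]\le\omega t_1(t_2+t_3)+\omega b^2t_2t_3 .
\end{align*}
By \eqref{eq:E3} and $\E E_3=\nu^2C$, we have $\E\|E_2+E_3\|^2\le\|E_2\|^2+2\nu^2(E_2,C)+\nu^2t_1^2$. Using $\nu\le1$, and then $\nu\le\Psi$ and $b^2\le2\Psi^2$, we get
\begin{align}
\E\|E_2+E_3\|^2&\le\nu^2t_1^2+2b^2t_1t_3+\omega\bigl(b^2(6t_2t_3+3t_3^2)+2\nu^2t_1(t_2+t_3)\bigr)\nonumber\\
&\le\nu^2t_1^2+2b^2t_1t_3+12\omega\Psi^2(t_1+t_3)(t_2+t_3).\label{eq:E23all}
\end{align}
By \eqref{eq:Psi}, the first two terms add up to at most $\Psi^2(t_1+t_3)^2$. So \eqref{eq:E23all} is at most $\Psi^2(t_1+t_3+6\omega)^2$. Together with \eqref{eq:E1all}, this gives
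\[
\err_2(\Rr_P,R)\le T_L't_2+\Psi(1-t_2)+6\omega\Psi,
\]
and the upper bound in \eqref{eq:all} follows.

Under \eqref{eq:plateau} we have $\Psi=\nu$, $12\omega<1$ and $b^2\le(1-12\omega)\nu^2$. Then \eqref{eq:E23all} is at most
\[
\nu^2\bigl((t_1+t_3)^2+12\omega(t_1+t_3)t_2\bigr)\le\nu^2(t_1+t_3+6\omega t_2)^2 .
\]
Since $T_L'+6\omega\nu\le\nu$, the error is at most $\nu$.

\emph{Lower bound.} Lemma \ref{lem:trunc} gives $\eall_2\ge T_L$. For the second bound we use a perturbation that the data cannot see, as is customary for common designs \cite{CY,BH}. Take $v_h\in K_h$ from Lemma \ref{lem:space}(d), $0<t\le1$, and $\zeta$ of law $\mathcal N(0,\vartheta)$. The two fields $\zeta(\sqrt t\,\chi_1\pm\sqrt{1-t}\,v_h)$ have energy $\vartheta$ and produce the same data. Their covariances are $R_\pm=\vartheta(A\pm J)$ with
\[
A=t\,\chi_1\otimes\chi_1+(1-t)\,v_h\otimes v_h,\qquad J=\sqrt{t(1-t)}\,(\chi_1\otimes v_h+v_h\otimes\chi_1).
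\]
For any reconstruction $\widetilde R$ put $\hat\vartheta:=(\widetilde R,\chi_1\otimes\chi_1)/t$. The parallelogram identity gives
\[
\tfrac12\sum_\pm\|R_\pm-\widetilde R\|^2=\|\vartheta A-\widetilde R\|^2+\vartheta^2\|J\|^2\ge t^2(\hat\vartheta-\vartheta)^2+2\vartheta^2b^2t(1-t).
\]
By Lemma \ref{lem:HL}, $(\eall_2)^2\ge\nu^2t^2+2b^2t(1-t)$. Maximizing over $t$ gives $\eall_2\ge\Psi\ge\nu$. The relative error stated after \eqref{eq:all} follows from \eqref{eq:Torder}.
\end{proof}

\subsection{Expected error, higher moments and local optimality}

We now treat both classes of reconstructions at once. For finite element reconstructions, let $\mathfrak e_q=\efe_q$ and $(B,r_h)=(\Pi_h,\beta_h)$. For arbitrary ones, let $\mathfrak e_q=\eall_q$ and $(B,r_h)=(P_h,b_h)$. Infima over $\widetilde R$ refer to the chosen class.

Let $\cls:=\{R\ge0:\En(R)\le1\}$ and $\cls_\delta(R_0):=\{R\in\cls:\|R-R_0\|<\delta\}$. For $R_0\in\cls$ with eigenvalue sequence $\lambda$ and unused energy $\rho:=1-\En(R_0)$, we define
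\[
\Phi_q(R_0;T,r,\nu):=\nq{\bigl(\max\{\rho^2T^2,\,2\rho\lambda_1r^2\}+\nu^2X_\lambda^2\bigr)^{1/2}} .
\]
We also set
\[
\Psi_q(r,\nu):=\sup_\lambda\nq{\bigl(2r^2\lambda_1(1-\textstyle\sum_ja_j\lambda_j)+\nu^2X_\lambda^2\bigr)^{1/2}},
\]
where $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\sum_ja_j\lambda_j\le1$.

With $t=\sum_j\lambda_j$, we have $\lambda_1(1-\sum_ja_j\lambda_j)\le t(1-t)$ and $\sum_{i\le j}\lambda_i\lambda_j\le t^2$. Both are equalities for $\lambda=(t,0,\dots)$. Jensen's inequality therefore shows, for a standard normal $\xi$, that
\[
\Psi_q(r,\nu)=\max_{0\le t\le1}\nq{\bigl(2r^2t(1-t)+\nu^2t^2\xi^2\bigr)^{1/2}}\qquad\text{for }q\ge2 .
\]
In particular, $\Psi_2=\Psi$. Since $\E|\xi|=\sqrt{2/\pi}$, it also shows that $\Psi(r,\sqrt{2/\pi}\,\nu)\le\Psi_1(r,\nu)\le\Psi(r,\nu)$.

\begin{theorem}\label{thm:q}
Let $1\le q<\infty$, and let $L\to\infty$, $h\to0$ and $M\to\infty$, with no coupling between them.
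\begin{enumerate}
\item[(i)] We have $\mathfrak e_q\sim\max\{T_L,\Psi_q(r_h,\nu_M)\}$. The same holds for $\sup_R\err_q(\Rr_B,R)/\En(R)$.
\item[(ii)] Let $0<\En(R_0)<1$ and $\Phi:=\Phi_q(R_0;T_L,r_h,\nu_M)$. Then
\[
\liminf\ \inf_{\widetilde R}\sup_{R\in\cls_\delta(R_0)}\frac{\err_q(\widetilde R,R)}{\Phi}\ge1\quad\text{for every }\delta>0,
\]
and
\[
\lim_{\delta\to0}\ \limsup\sup_{R\in\cls_\delta(R_0)}\frac{\err_q(\Rr_B,R)}{\Phi}=1 .
\]
\end{enumerate}
\end{theorem}

The proof rests on two propositions. In both, $(L,h,M)=(L_n,h_n,M_n)$ tends to $(\infty,0,\infty)$, the sequence $M_n$ is strictly increasing, and
\begin{equation}\label{eq:bal}
\varepsilon_n^{-1}(T_L,r_h,\nu_M)\to(\bar T,\bar r,\bar\nu),\qquad\varepsilon_n:=T_L+r_h+\nu_M .
\end{equation}
Every parameter sequence with this limit has such a subsequence.

\begin{proposition}[Upper bound]\label{prop:up}
Every sequence $R_n\in\cls$ has a subsequence which converges to some $R_0\in\cls$ and along which
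\[
\limsup_n\varepsilon_n^{-1}\err_q(\Rr_B,R_n)\le\Phi_q(R_0;\bar T,\bar r,\bar\nu).
\]
\end{proposition}

\begin{proof}
We track the energy that is lost in a weak limit, as in concentration-compactness arguments \cite{Lio}. Realize the fields by their KL expansions $\kappa^{(n)}=\sum_\ell\xi_\ell f_{n,\ell}$ with the same variables $\xi_\ell$. Then $\sum_\ell\ns{f_{n,\ell}}^2\le1$, and \eqref{eq:trunc} gives
\begin{equation}\label{eq:unif}
\sum_{\ell>k}\|f_{n,\ell}\|^2\le a_{k+1}^{-1}.
\end{equation}
Choose a diagonal subsequence such that, for every $\ell$, $f_{n,\ell}\to f_\ell$ weakly in $H^s$ and $\ns{f_{n,\ell}-f_\ell}^2\to\tau_\ell$. Then $f_{n,\ell}\to f_\ell$ in $L^2$ and $\ns{f_{n,\ell}}^2\to\ns{f_\ell}^2+\tau_\ell$.

By \eqref{eq:unif}, $\kappa^{(n)}$ converges to $\kappa^{(0)}:=\sum_\ell\xi_\ell f_\ell$ in $L^2(\Omega;L^2(\dom))$. Hence $R_n\to R_0:=\sum_\ell f_\ell\otimes f_\ell$. Fatou's lemma shows that $R_0\in\cls$ and
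\[
\tau:=\sum_\ell\tau_\ell\le\rho=1-\En(R_0).
\]
Let $\lambda$ be the eigenvalue sequence of $R_0$. We estimate the three terms of \eqref{eq:split} for $\kappa=\kappa^{(n)}$.

\emph{The term $E_1$.} Fix $k$ and apply Lemma \ref{lem:tail} with $\kappa''=\sum_{\ell>k}\xi_\ell f_{n,\ell}$. The variable $(M+2)^{-1}\sum_m\ns{\kappa''_m}^2$ has variance $\mathcal O(1/M)$ and mean at most $1-\sum_{\ell\le k}(\ns{f_\ell}^2+\tau_\ell)+o(1)$. Since $T_{L-k}\sim T_L$ by \eqref{eq:Tshift} and $k$ is arbitrary, we obtain
\begin{equation}\label{eq:l1}
\|E_1\|\le\bigl(\rho-\tau+\oP(1)\bigr)T_L,\qquad\|E_1\|_{\rm op}=\oP(T_L).
\end{equation}
The second relation comes from Lemma \ref{lem:tail} and \eqref{eq:Torder}.

\emph{The term $E_2$.} Let $g:=\kappa-B\kappa$ and $Y:=\E[\kappa\otimes g]$. Then $E_2=Y+Y^*-\E[g\otimes g]$, and the last term has trace norm at most $r_h^2$. Since the $f_{n,\ell}$ are orthogonal in $L^2$,
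\[
\|Y\|^2=\sum_\ell\|f_{n,\ell}\|^2\,\|f_{n,\ell}-Bf_{n,\ell}\|^2 .
\]
For fixed $\ell$, Lemma \ref{lem:space}(c) gives $\|f_{n,\ell}-Bf_{n,\ell}\|\le r_h\ns{f_{n,\ell}-f_\ell}+o(r_h)$. Also $\|f_{n,\ell}\|^2\le\lambda_1(R_n)\to\lambda_1$. By \eqref{eq:unif}, the terms with $\ell>k$ contribute at most $r_h^2/a_{k+1}$. Hence $\|Y\|^2\le(\lambda_1\tau+o(1))r_h^2$.

Let $(\tilde\kappa,\tilde g)$ be an independent copy of $(\kappa,g)$. Lemma \ref{lem:space}(b) gives
\[
|(Y,Y^*)|=\bigl|\E[(\kappa,\tilde g)(g,\tilde\kappa)]\bigr|\le\beta_h^2r_h^2,\qquad|(Y,\chi_i\otimes\chi_j)|\le\sqrt{a_j}\,\beta_hr_h .
\]
As $\|Y\|_{\rm tr}\le\E[\|\kappa\|\|g\|]\le r_h$, we conclude, for fixed $i$ and $j$, that
\begin{equation}\label{eq:l2}
\|E_2\|^2\le\bigl(2\lambda_1\tau+o(1)\bigr)r_h^2,\qquad\|E_2\|_{\rm tr}\le3r_h,\qquad(E_2,\chi_i\otimes\chi_j)=o(r_h).
\end{equation}

\emph{The term $E_3$.} The fields $u=B\kappa^{(n)}$ converge to $\kappa^{(0)}$ in $L^2(\Omega;L^2(\dom))$. By joint Gaussianity they also converge in $L^4(\Omega;L^2(\dom))$. So $u\otimes u\to\kappa^{(0)}\otimes\kappa^{(0)}$ in mean square. Computing the variance of the difference gives
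\[
-\nu_M^{-1}E_3=\frac1{\sqrt{2M}}\sum_m\bigl(\kappa_m^{(0)}\otimes\kappa_m^{(0)}-R_0\bigr)+\oP(1).
\]
By the central limit theorem in Hilbert space \cite{DPR}, this converges in law to a symmetric Gaussian kernel. In the eigenbasis of $R_0$, its entries with $i\le j$ are independent. They have variance $\lambda_i^2$ for $i=j$ and $\lambda_i\lambda_j/2$ for $i<j$. Thus $E_3/\nu_M$ is tight, and $\|E_3\|/\nu_M\to X_\lambda$ in law.

\emph{Mixed terms.} By \eqref{eq:l1} and \eqref{eq:l2}, $|(E_1,E_2)|\le\|E_1\|_{\rm op}\|E_2\|_{\rm tr}=\oP(\varepsilon_n^2)$. The kernel $(E_1+E_2)/\varepsilon_n$ is bounded in probability, and each of its coefficients in the basis $\chi_i\otimes\chi_j$ tends to zero in probability. Basis expansions converge uniformly on compact sets, and $E_3/\nu_M$ is tight. Therefore $(E_1+E_2,E_3)=\oP(\varepsilon_n^2)$. Altogether,
\[
\varepsilon_n^{-2}\|R_n-\Rr_B\|^2\le(\rho-\tau)^2\bar T^2+2\lambda_1\tau\bar r^2+\bar\nu^2\,\nu_M^{-2}\|E_3\|^2+\oP(1).
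\]
The sum of the first two terms is convex in $\tau\in[0,\rho]$. It is thus at most $\max\{\rho^2\bar T^2,2\rho\lambda_1\bar r^2\}$.

Finally, every moment of $\|E_i\|/\varepsilon_n$ is bounded in $n$. For $E_1$ this follows from Lemma \ref{lem:tail} with $k=0$, and for $E_2$ from \eqref{eq:l2}. For $E_3$ it follows from symmetrization and the Khintchine-Kahane inequality \cite{LT}. Uniform integrability now allows us to pass to the $q$-th moment.
\end{proof}

\begin{proposition}[Lower bound]\label{prop:low}
For all $R_0\in\cls$, $\delta>0$ and reconstructions $\widetilde R_n$ of the chosen class,
\[
\liminf_n\varepsilon_n^{-1}\sup_{R\in\cls_\delta(R_0)}\err_q(\widetilde R_n,R)\ge\Phi_q(R_0;\bar T,\bar r,\bar\nu).
\]
\end{proposition}

\begin{proof}
The kernels $(1-1/k)[R_0]_k$ converge to $R_0$ as $k\to\infty$, and so do their energies and their values of $\Phi_q$. We may therefore assume that $R_0=\sum_{i\le k}\lambda_i\phi_i\otimes\phi_i$ with all $\lambda_i>0$, and that $\rho>0$. If $R_0=0$, the covariance $A_L$ proves the claim, because $\|A_L\|\to0$. So let $k\ge1$, and fix $0<\rho'<\rho$.

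Let $F$ be the $L^2$-orthogonal projection onto the span of the $\phi_i$. Take $\Lambda$ and $\Sigma=\Lambda+M^{-1/2}\Theta$ as in Lemma \ref{lem:LAM}, with $\Theta$ in a finite set $\mathcal I$. Let $\zeta$ have law $\mathcal N(0,\Sigma)$, and put $R_\Sigma:=\sum_{i,j}\Sigma_{ij}\phi_i\otimes\phi_j$.

For each of the two choices $d_n=\rho'T_L$ and $d_n=\sqrt{2\rho'\lambda_1}\,r_h$, we construct estimators $\widehat\Sigma_n$ from $M$ copies of $\zeta$. They do not depend on $\mathcal I$ and satisfy
\begin{equation}\label{eq:red}
\sup_{R\in\cls_\delta(R_0)}\err_q(\widetilde R_n,R)\ge(1-o(1))\max_{\Theta\in\mathcal I}\nq{\bigl(d_n^2+\|\widehat\Sigma_n-\Sigma\|^2\bigr)^{1/2}}-o(\varepsilon_n).
\end{equation}
The claim then follows from Lemma \ref{lem:LAM} with $c_0=\lim d_n/\varepsilon_n$ and $c_1=\bar\nu$, by taking the larger of the two bounds and letting $\rho'\to\rho$.

\emph{First choice.} Let $\kappa=\sum_i\zeta_i\phi_i+z$, where $z$ is an independent Gaussian field with covariance $\rho'A_L$. Then $R=R_\Sigma+\rho'A_L\to R_0$ and $\En(R)\to\En(R_0)+\rho'<1$. So $R\in\cls_\delta(R_0)$ for large $n$. The matrix
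\[
\widehat\Sigma_n:=\bigl((\widetilde R_n-\rho'A_L,\phi_i\otimes\phi_j)\bigr)_{i,j}
\]
is a randomized estimator of $\Sigma$, and $\|F(R-\widetilde R_n)F\|=\|\widehat\Sigma_n-\Sigma\|$.

Let $N$ be the rank of $A_L$, and let $F'$ be the orthogonal projection onto $\operatorname{ran}A_L\cap\ker F$. Then $F'$ has rank at least $N-k$, $FF'=0$, and $F'RF'=\rho'S_N^{-1}F'$. By \eqref{eq:ey},
\[
\|R-\widetilde R_n\|^2\ge\|\widehat\Sigma_n-\Sigma\|^2+\rho'^2\bigl(T_L^2-kS_N^{-2}\bigr).
\]
Since $S_N^{-1}=o(T_L)$ by \eqref{eq:Torder}, this proves \eqref{eq:red}.

\emph{Second choice.} Take $v_h$ from Lemma \ref{lem:space}(d) and $\gamma:=\sqrt{\rho'/\lambda_1}$. Let $R_\pm$ be the covariances of
\[
\kappa_\pm:=\sum_i\zeta_i\phi_i\pm\gamma\zeta_1v_h .
\]
As $v_h\to0$ weakly in $H^s$ and strongly in $L^2$, we have $R_\pm\to R_0$ and $\En(R_\pm)\to\En(R_0)+\rho'$. So $R_\pm\in\cls_\delta(R_0)$ for large $n$.

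Suppose first that $\widetilde R_n$ is a finite element reconstruction. We use only $R_+=\sum_{i,j}\Sigma_{ij}\psi_i\otimes\psi_j$, where $\psi_1=\phi_1+\gamma v_h$ and $\psi_i=\phi_i$ for $i>1$. We have $\Pi_h\psi_i\to\phi_i$ in $L^2$. By Lemma \ref{lem:space}(c), $\|\psi_1-\Pi_h\psi_1\|\sim\gamma\beta_h$, while $\|\psi_i-\Pi_h\psi_i\|=o(\beta_h)$ for $i>1$. Hence $\|(I-\Pi_h)R_+\Pi_h\|\sim\gamma\lambda_1\beta_h=d_n/\sqrt2$.

Let $\widehat\Sigma_n$ be the coefficient matrix of the orthogonal projection of $\widetilde R_n$ onto the span of the kernels $\Pi_h\psi_i\otimes\Pi_h\psi_j$. The Gram matrix of these kernels tends to the identity. Thus
\begin{align*}
\|R_+-\widetilde R_n\|^2&\ge2\|(I-\Pi_h)R_+\Pi_h\|^2+\|\Pi_hR_+\Pi_h-\widetilde R_n\|^2\\
&\ge(1-o(1))\bigl(d_n^2+\|\widehat\Sigma_n-\Sigma\|^2\bigr),
\end{align*}
which gives \eqref{eq:red}.

Now let $\widetilde R_n$ be arbitrary. Then $v_h\in K_h$, so $\kappa_+$ and $\kappa_-$ produce the same data. We have $\|v_h\|=b_h$, and $\|Fv_h\|=o(b_h)$ by Lemma \ref{lem:space}(b). With $w:=v_h-Fv_h$ and $J:=\gamma\lambda_1(\phi_1\otimes w+w\otimes\phi_1)$, it follows that
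\[
\|R_\pm-(R_\Sigma\pm J)\|=o(b_h),\qquad FJF=0,\qquad\|J\|\sim d_n .
\]
Put $\widehat\Sigma_n:=((\widetilde R_n,\phi_i\otimes\phi_j))_{i,j}$ and $c:=(\widetilde R_n,J)/\|J\|$. Bessel's inequality and the triangle inequality in $\mathbb R^2$ give
\begin{align*}
\tfrac12\sum_\pm\|R_\Sigma\pm J-\widetilde R_n\|&\ge\tfrac12\sum_\pm\bigl((\|J\|\mp c)^2+\|\widehat\Sigma_n-\Sigma\|^2\bigr)^{1/2}\\
&\ge\bigl(\|J\|^2+\|\widehat\Sigma_n-\Sigma\|^2\bigr)^{1/2}.
\end{align*}
Taking $L^q(\Omega)$ norms proves \eqref{eq:red} in this case as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:q}]
We first show that
\begin{equation}\label{eq:sup}
\sup_{R_0\in\cls}\Phi_q(R_0;T,r,\nu)=\max\{T,\Psi_q(r,\nu)\}.
\end{equation}
The choices $R_0=0$ and $R_0=\sum_j\lambda_j\chi_j\otimes\chi_j$ give ``$\ge$''. Conversely, \eqref{eq:trunc} yields $\sum_ja_j\lambda_j\le1-\rho$. If the second term attains the maximum in $\Phi_q$, this gives $\Phi_q\le\Psi_q$. Otherwise, since $X_\lambda$ is homogeneous in $\lambda$,
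\[
\Phi_q\le\rho T+\nu\nq{X_\lambda}\le\rho T+(1-\rho)\Psi_q(r,\nu).
\]
This proves \eqref{eq:sup}.

The function $\Phi_q(R_0;\cdot)$ is positively homogeneous and Lipschitz, uniformly in $R_0$. On the simplex $T+r+\nu=1$, the right-hand side of \eqref{eq:sup} is bounded away from zero. The same is true of $\Phi_q(R_0;\cdot)$ if $0<\En(R_0)<1$. It therefore suffices to argue along sequences that satisfy \eqref{eq:bal}.

By the definition of $\mathfrak e_q$ and the scale equivariance of $\Rr_B$,
\[
\inf_{\widetilde R}\sup_{R\in\cls}\err_q(\widetilde R,R)\le\mathfrak e_q\le\sup_R\frac{\err_q(\Rr_B,R)}{\En(R)}=\sup_{R\in\cls}\err_q(\Rr_B,R).
\]
Apply Proposition \ref{prop:low} to the left-hand side for every $R_0$, and Proposition \ref{prop:up} to near-maximizers of the right-hand side. With \eqref{eq:sup}, this proves (i).

The first claim in (ii) is Proposition \ref{prop:low}. If the second failed, there would be $\eta>0$, a parameter sequence, and $R_n\to R_0$ in $\cls$ with $\err_q(\Rr_B,R_n)\ge(1+\eta)\Phi$ for all $n$. This contradicts Proposition \ref{prop:up}.
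\end{proof}

\section{Discussion}\label{sec:disc}

For $q=2$, the local minimax error in Theorem \ref{thm:q}(ii) is given by
\[
\Phi^2=\frac{(\tr R_0)^2+\|R_0\|^2}{M+2}+\max\bigl\{\rho^2T_L^2,\ 2\rho\,\|R_0\|_{\rm op}\,r_h^2\bigr\},\qquad\rho=1-\En(R_0).
\]
No spectral gap appears, and multiple eigenvalues are allowed.

Theorem \ref{thm:all} also shows where refinement stops paying. Once \eqref{eq:plateau} holds, increasing $L$ or refining the mesh does not reduce the minimax error at all. If instead $\max\{T_L,b_h\}>\nu_M$, the error is strictly larger than $\nu_M$. The two thresholds agree asymptotically.

Suppose now that a root mean square accuracy $\varepsilon\,\En(R)$ is prescribed. Up to a factor $1+o(1)$ in $\varepsilon$, it can be guaranteed if and only if
\begin{equation}\label{eq:cond}
T_L\le\varepsilon,\qquad\nu_M\le\varepsilon,\qquad r_h^2\le\varepsilon^2+\varepsilon\sqrt{\varepsilon^2-\nu_M^2},
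\end{equation}
see Corollary \ref{cor} in the appendix. Thus $L$ can be chosen without regard to $h$ and $M$. Additional samples can compensate for an increase of $r_h$ beyond $\varepsilon$ by a factor of at most $\sqrt2$.

As an example, take $\dom=(0,1)$, the usual $H^1$ norm, and linear elements on a uniform mesh. The smallest rank and the smallest number $MQ_h$ of measured values are obtained for
\begin{equation}\label{eq:example}
L\sim\Bigl(\frac{25\sqrt5}{72\pi^2\varepsilon}\Bigr)^{2/5},\qquad h\sim\pi\sqrt{\tfrac65}\,\varepsilon,\qquad M\sim\frac{25}{12}\,\varepsilon^{-2}.
\end{equation}
This gives $MQ_h\approx0.605\,\varepsilon^{-3}$. In the same example, \eqref{eq:glr} and its hypotheses require $L\gtrsim\varepsilon^{-2/5}$, $M\gtrsim L\varepsilon^{-2}$ and $h\lesssim L^{-3}$, and hence $MQ_h\gtrsim\varepsilon^{-18/5}$.

Computing $\Rr_{\Pi_h}$ is no more expensive than the method of \cite{GLR}. The reconstruction $\Rr_{P_h}$ also needs the $H^s$ Riesz representers of the $Q_h$ measurement functionals. These do not depend on the data, and we have assumed that they are known exactly.

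\section{Concluding remarks}\label{sec:concl}

We have determined the minimax error, with its constant, for reconstructing a Gaussian covariance by $L$ Karhunen-Lo\`eve terms from $M$ finite element samples. In mean square, the result is an identity on an explicit range of finite parameters. It is asymptotically exact for all other couplings of the parameters and for all moments.

The lower bounds concern the full class of Assumption \ref{ass}, or neighborhoods within it. Further structural information on the covariance may allow a smaller error. For $q<2$ the constant $\Psi_q$ is given by a variational problem, which we have bounded but not solved in closed form. Measurement noise and non-Gaussian fields are not covered.

\appendix
\section{Appendix}

\begin{corollary}\label{cor}
Let $(L,h,M)$ depend on $\varepsilon\to0$. Then $\limsup\mathfrak e_2/\varepsilon\le1$ if and only if \eqref{eq:cond} holds for small $\varepsilon$ with some $\varepsilon'\sim\varepsilon$ in place of $\varepsilon$.

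Suppose in addition that $a_j\sim c_aj^p$ with $p=2s/d$, and that $r_h\sim c_rQ_h^{-s/d}$. Then
\begin{equation}\label{eq:Tasym}
T_L\sim\frac{(2p+1)^{p+1/2}}{2c_a(2p+2)^p}\,L^{-p-\frac12},
\end{equation}
and every parameter choice with $\limsup\mathfrak e_2/\varepsilon\le1$ satisfies
\[
MQ_h\ge(1-o(1))\,\frac{2c_r^{d/s}}{x^{1+1/p}(2-x)}\,\varepsilon^{-2-d/s},\qquad x:=\frac{4s+2d}{4s+d}.
\]
This bound is attained asymptotically, with $\mathfrak e_2\sim\varepsilon$, if $T_L\sim\varepsilon$, $r_h^2\sim x\varepsilon^2$ and $M\sim2/(x(2-x)\varepsilon^2)$.
\end{corollary}

\begin{proof}
By Theorems \ref{thm:fe} and \ref{thm:all}, either condition forces $L,h^{-1},M\to\infty$. Theorem \ref{thm:q} then gives $\mathfrak e_2\sim\max\{T_L,\Psi(r_h,\nu_M)\}$. Put $y:=r_h^2/\varepsilon'^2$. By \eqref{eq:Psi}, $\Psi(r_h,\nu_M)\le\varepsilon'$ holds exactly in the following two cases:
\[
y\le1\ \text{ and }\ \nu_M\le\varepsilon',\qquad\text{or}\qquad1<y<2\ \text{ and }\ \nu_M^2\le y(2-y)\,\varepsilon'^2 .
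\]
This is equivalent to the last two conditions in \eqref{eq:cond}.

For \eqref{eq:Tasym}, use $S_N\sim c_aN^{p+1}/(p+1)$ and write $N=zL$. The function $\sqrt{z-1}\,z^{-p-1}$ is maximal at $z=(2p+2)/(2p+1)$, which gives the stated constant.

Finally, $M\sim2\nu_M^{-2}$ and $Q_h\sim(c_r/\varepsilon)^{d/s}y^{-1/p}$. The lower bound on $MQ_h$ that results for $y\le1$ is smallest at $y=1$. On $[1,2)$, the function $y^{1+1/p}(2-y)$ is maximal at $y=x$. This proves the bound on $MQ_h$ and the statement on equality.
\end{proof}

\subsection*{Parameter choices for linear elements on an interval}

Let $\dom=(0,1)$, $s=1$ and $|v|_{H^1}=\|v'\|$, and let the mesh be uniform, so that $Q_h=h^{-1}+1$. The Neumann eigenvalues give $a_j=1+\pi^2(j-1)^2$. For the nodal interpolant $I_h$, Wirtinger's inequality on each element yields
\[
\|v-\Pi_hv\|\le\|v-I_hv\|\le\frac h\pi\|(v-I_hv)'\|\le\frac h\pi\|v'\|.
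\]
With Lemma \ref{lem:space}(a), we obtain $(1+\pi^2Q_h^2)^{-1/2}\le b_h\le\beta_h\le h/\pi$. Hence $b_h\sim\beta_h\sim h/\pi$. In this example, $\Rr_{\Pi_h}$ is therefore asymptotically optimal among all reconstructions. Corollary \ref{cor} with $p=2$, $c_a=\pi^2$, $c_r=1/\pi$ and $x=6/5$ gives \eqref{eq:example}.

\end{document}
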